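# THE COMPUTATIONAL COST OF MATRIX ESTIMATION FROM 1-BIT DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A noisy $n\times n$ matrix of rank $r$ can be denoised in polynomial time with per-entry error $O(r/n)$, however large its entries are. If only the signs of the noisy entries are kept, maximum likelihood still estimates their expectations at this rate, up to a logarithm. Known efficient estimators, however, either lose the rate or pay a factor exponential in the amplitude bound $X_{\max}$. We show that there is a computational barrier behind this. Estimators that are polynomials of degree up to $\exp(\sqrt{\log n})$ must pay a factor $\exp(X_{\max}^c)$, even if they may also lose arbitrary powers of $r$ and $\log n$. Under a published conjecture on sparse noisy parities, no polynomial-time estimator has error $\mathrm{poly}(r,\log n,\log X_{\max})/n$.

*Index Terms*: 1-bit quantization, dictionary models, low-rank estimation, statistical-computational gaps

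## 1. INTRODUCTION

Suppose that each entry of a structured matrix is corrupted by noise and then reduced to its sign. Haupt, Sidiropoulos and Giannakis [1] showed that, for sparse dictionary models, the estimation error is still governed by the number of degrees of freedom. Their estimator is a combinatorial search, and they suggested greedy or convex methods as substitutes. This paper asks whether quantization itself can make a tractable estimation problem intractable.

To isolate its effect, we take the dictionary model in which every column may use every atom, so that the matrix simply has rank $r$. Without quantization, a singular value decomposition attains error $O(r/n)$. With quantization, maximum likelihood estimates the means of the observed bits with error $O(r\log(nX_{\max})/n)$, by the analysis in [2]. The known guarantees for efficient methods are weaker. Nuclear-norm and max-norm programs give the slow rate $X_{\max}\sqrt{r/n}$ for logistic noise [3, 4]. Bounds with the fast rate $r/n$ carry curvature constants that grow at least exponentially in $X_{\max}$ [5, 6].

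We prove three lower bounds on what efficient methods can do.

- For low-degree estimators, the dependence on $X_{\max}$ in a fast rate is at least stretched exponential, even after conceding any power of $r\log n$.
- For all polynomial-time estimators, under a conjecture from cryptography [7, 8], the error can exceed the maximum likelihood rate by any power of $r\log n$.
- For ranks polynomial in $n$, low-degree estimators lose a polynomial factor in $n$.

The first and third results are unconditional. To our knowledge, these are the first computational gaps for the class of low-rank matrices that are caused by quantization.

Earlier lower bounds for 1-bit factor models [3, 4, 9] are information-theoretic. Known computational gaps for planted submatrices and block models [10, 11] come from structure beyond low rank, and they also occur with Gaussian observations. For weak spikes, the observation channel matters only through its Fisher information [12]; see [13] for inhomogeneous noise. Our examples lie outside that regime, because most of their entries saturate the quantizer.

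The construction draws on several earlier ideas. Low-rank logistic models can represent sparse graphs [14]. Alman and Williams [15] obtain low rank by interpolating parity on a short interval, and Göös et al. [16] represent small Hamming distances in low rank. Pairwise independence is a standard source of hardness in constraint satisfaction [17]. The new step is to make rows and columns share secret bits. They share enough for a parity to have low rank, yet so little that the resulting code has almost no short linear relations.

Section 2 sets up the problem and Section 3 states the results. Section 4 contains the lemmata and proofs, and Section 5 concludes.

## 2. PROBLEM FORMULATION

Let $\mathcal X(r,X_{\max})$ be the set of $n\times n$ matrices of rank at most $r$ with entries bounded in magnitude by $X_{\max}\ge1$. Each such matrix factors as $\mathbf{DA}$ with at most $r$ atoms, $|D_{i,k}|\le1$ and $|A_{k,j}|\le X_{\max}$: take for $\mathbf A$ a basis of rows of maximal volume. Our lower bounds therefore apply to the dictionary models of [1] whenever the sparsity is at least $r$.

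The unquantized and quantized observations are
$$Y_{i,j}=X_{i,j}-W_{i,j},\qquad Z_{i,j}=\operatorname{sign}(Y_{i,j}),$$
where the $W_{i,j}$ are iid standard Gaussian or standard logistic, with cdf $F$. Put $\varphi=2F-1$, so that $\mathbb E Z_{i,j}=\varphi(X_{i,j})$. The function $\varphi$ is odd and Lipschitz, $\varphi(x)\asymp x$ on $[0,1]$, and $F(-3\log n)\le n^{-3}$. Throughout, $n$ is sufficiently large and $c,C$ denote positive absolute constants.

The amplitudes of saturated entries are in general not recoverable, so we measure the error of an estimator $f$ by
$$R(f,\mathbf X)=n^{-2}\,\mathbb E\|f-\varphi(\mathbf X)\|_F^2,$$
with $\varphi$ applied entrywise. The following benchmarks are standard.

**Proposition 2.1.** *Uniformly over $\mathcal X(r,X_{\max})$:*

*(a) from $\mathbf Y$, a polynomial-time estimator has $R\le Cr/n$;*

*(b) from $\mathbf Z$, maximum likelihood over a finite set has $R\le Cr\log(nX_{\max})/n$.*

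*Proof.* The best rank-$r$ approximation $\widehat{\mathbf X}$ of $\mathbf Y$ satisfies $\|\widehat{\mathbf X}-\mathbf X\|_F^2\le8r\|\mathbf W\|_{\rm op}^2$, and $\mathbb E\|\mathbf W\|_{\rm op}^2\le Cn$. Taking $f=\varphi(\widehat{\mathbf X})$ gives (a).

For (b), the class has a Frobenius $1$-net $\mathcal N$ of size at most $(9nX_{\max})^{(2n+1)r}$ [18]. By the Li–Barron inequality [19, 2], the maximum likelihood estimate over $\mathcal N$ satisfies
$$\mathbb E\Big[-2\log\sum_{\mathbf z}\sqrt{p_{\mathbf X}(\mathbf z)p_{\widehat{\mathbf X}}(\mathbf z)}\Big]\le\min_{\mathbf X'\in\mathcal N}\mathrm{KL}(p_{\mathbf X}\|p_{\mathbf X'})+2\log|\mathcal N|.$$
The left side is at least $cn^2R$. By data processing, the divergence is at most $C\|\mathbf X-\mathbf X'\|_F^2$. □

We use two notions of efficiency. An estimator has *degree $D$* if each of its entries is a polynomial of degree at most $D$ in $\mathbf Z$. This is a common model for spectral and message-passing methods [10, 20]. Our bounds concern average error under an explicit prior, and the polynomials may be tailored to that prior. Such bounds are evidence of general hardness but do not imply it [21].

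For general algorithms we use a weak form of the conjecture of Applebaum et al. [8], which builds on [7].

**Assumption 2.1 (sparse noisy parities).** *Fix an integer $k$ and $\eta\in(0,1/2)$. Let $\mathbf G_n$ be binary matrices with both dimensions polynomial in $n$ and with $k$ ones per row. Suppose every set of at most $\exp(\sqrt{\log n})$ rows is linearly independent over $\mathbb F_2$. Let $x$ be uniform, and let $e$ have iid Bernoulli$(\eta)$ entries. Then polynomial-size circuits distinguish $\mathbf G_nx+e$ from a uniform string with advantage only $o(1)$.*

## 3. MAIN RESULTS

**Theorem 3.1.** *There are absolute constants $C,T_0$ such that the following holds. Let $T$ be an integer with $T_0\le T\le(\log n)^{1/10}$, and put*
$$r=(C\log\log n)^T+5\log^2n,\qquad X_{\max}=(\log n)^C.$$
*There is a prior on $\mathcal X(r,X_{\max})$ under which every estimator $f$ of degree $\exp(\sqrt{\log n})$ satisfies*
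$$\mathbb E_{\mathbf X}R(f,\mathbf X)\ge\frac{(\log n)^{T/50}}{n}.$$

The amplitude bound does not depend on $T$, and two choices of $T$ are instructive.

First take $T=\lfloor\log\log n/\log\log\log n\rfloor$. The rank is then $O(\log^2n)$, and both benchmarks in Proposition 2.1 are $O(\log^3n/n)$. The lower bound is $(\log n)^{\omega(1)}/n$.

Next take $T$ as large as allowed. Suppose that, under every prior, some estimator of the stated degree had error at most
$$(r\log n)^A\,g(X_{\max})/n,$$
with $A$ fixed and $g$ nondecreasing. The theorem forces $g(x)\ge\exp(x^c)$ for all large $x$. For maximum likelihood, a logarithmic $g$ suffices.

The same construction gives a bound for arbitrary efficient algorithms.

**Theorem 3.2.** *Under Assumption 2.1, fix $T\ge T_0$ and put $r=6\log^2n$ and $X_{\max}=(\log n)^T$. Every randomized polynomial-time estimator $f(\mathbf Z)$ satisfies, for all large $n$,*
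$$\sup_{\mathbf X\in\mathcal X(r,X_{\max})}R(f,\mathbf X)\ge\frac{(\log n)^{T/50}}n=\frac{X_{\max}^{1/50}}n.$$
*In particular, no such estimator has error $\mathrm{poly}(r,\log n,\log X_{\max})/n$.*

In both theorems, the error is incurred on a known set of entries on which $|X_{i,j}|\le1$. So the difficulty lies in estimating entries well inside the working range of the quantizer.

The gaps above are superpolynomial in the rank, but of size $n^{o(1)}$. A simpler construction gives a gap polynomial in $n$.

**Theorem 3.3.** *For $100\le r\le n^{1/20}$, there is a prior on $\mathcal X(r,n^3)$ under which every estimator of degree $n^{1/10}$ satisfies*
$$\mathbb E_{\mathbf X}R(f,\mathbf X)\ge c\,r^{\log_34}/n\ge c\,r^{1.26}/n.$$

## 4. USEFUL LEMMATA AND PROOFS OF THE THEOREMS

Write $\ell=\log n$. We view a set $\Omega\subset[n]^2$ as a bipartite graph between rows and columns. In each construction the entries outside $\Omega$ are saturated, and the entries on $\Omega$ carry a signal that resembles noise.

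### 4.1. Lemmata

The first lemma converts a moment bound into an error bound.

**Lemma 4.1.** *Let $\mathbf X^0$ be fixed and $\mathbf X$ random. Suppose both are at most $-3\ell$ outside $\Omega$, and $\mathbf X^0$ vanishes on $\Omega$. For $e\in\Omega$, put $m_e=\operatorname{sign}X_e$ if $|X_e|\ge3\ell$, and $m_e=\varphi(X_e)$ otherwise. Write $m_S=\prod_{e\in S}m_e$. Suppose that, for all $e\in\Omega$,*
$$\mathbb Em_e^2=\nu\ge1/n,\qquad\sum_{S\subset\Omega,\ |S|\le D}(\mathbb E\,m_em_S)^2\le2\nu.\tag{1}$$
*Under the equal mixture of $\mathbf X^0$ and $\mathbf X$, every estimator of degree $D$ has average error at least $\nu|\Omega|/(128n^2)$.*

*Proof.* Given the matrix, with probability at least $1/2$ every entry of magnitude at least $3\ell$ is observed with its own sign. Call the conditional law of $\mathbf Z$ on this event *ideal*. In the ideal law, $Z=-1$ outside $\Omega$. The bits on $\Omega$ are independent, with means $0$ under $\mathbf X^0$ and $m_e$ under $\mathbf X$.

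Using ideal laws, let $E_0=\sum_{e\in\Omega}\mathbb Ef_e^2$ under $\mathbf X^0$, and $E_1=\sum_{e\in\Omega}\mathbb E(f_e-m_e)^2$ under $\mathbf X$. Expand $f_e$ in the multilinear monomials on $\Omega$, which are orthonormal under $\mathbf X^0$. Cauchy–Schwarz and (1) give
$$E_1\ge\nu|\Omega|-2\sum_e\mathbb Ef_em_e\ge\nu|\Omega|-2\sqrt{2\nu|\Omega|E_0}.$$
Hence $E_0\ge\nu|\Omega|/32$ or $E_1\ge\nu|\Omega|/2$. Since $|m_e-\varphi(X_e)|\le2n^{-3}$, the actual total squared errors are at least $E_0/2$ and $E_1/4-2|\Omega|n^{-6}$, respectively. Averaging them proves the claim. □

In our graphs each row has $d$ edges $(i,\mu)$, one for each *index* $\mu\in[d]$. Every column has an index and receives only edges with that index.

**Lemma 4.2.** *Suppose the rows choose their columns independently of one another, and any $j\le4$ edges of a row reach prescribed columns with probability at most $\theta^j$. If $nd^4t^2\theta^2\to0$, then with probability $1-o(1)$:*

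**(P)** *Every nonempty set of at most $t$ rows contains a row that shares at most three of its columns with other rows of the set.*

*Proof.* If a set of $s$ rows violates (P), select four edges of each row that lead to shared columns. In a random ordering of the rows, each selected edge reaches a column of an earlier row with probability at least $1/2$. So some ordering has at least $2s$ such edges.

There are at most $(16nd^4)^s$ choices of ordered rows with up to four specified edges each. Exposing the rows in order shows that each choice with at least $2s$ edges occurs with probability at most $(s\theta)^{2s}$. Finally, $\sum_{s\ge1}(16nd^4t^2\theta^2)^s=o(1)$. □

We now build the graph used for Theorems 3.1 and 3.2. Take $T_0=2\cdot10^5$ and $T_0\le T\le\ell^{1/10}$. Set
$$K=\lfloor\ell^{1/4}\rfloor,\qquad N=\lceil70T\log_2K\rceil,\qquad M=NK-1,$$
$$t=\lceil e^{\sqrt\ell}\rceil+1,\qquad a=M^2t,\qquad Q=(a^M/M!)^T,$$
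$$b=\lceil\ell\rceil^{2000},\qquad B=\lceil\ell\rceil^2b,\qquad H=B+Nb,$$
and let $d\le K^{5T}$. Since $MT=O(\ell^{0.45}\log\ell)$, each of $d,t,H,Q,M^{MT}$ is $n^{o(1)}$.

**Indices.** Give each $\mu\in[d]$ a word $w(\mu)\in\{0,1\}^N$. We require pairwise distances at least $N/3$, and that any four of the vectors $(1,w(\mu))$ be linearly independent over $\mathbb F_2$, hence over $\mathbb R$. A greedy choice works because $d\,2^{0.92N}+d^3<2^N$.

Also choose greedily a code in $[K]^T$ of distance at least $T/2$ and size at least $K^{T/3}$. Assign its words $\kappa(\mu)$ to the indices cyclically. For every $\mu$,
$$\sum_{\mu'\ne\mu}(12/M)^{\operatorname{dist}(\kappa(\mu),\kappa(\mu'))}\le dK^{-T/3}+d(12/M)^{T/2}\le2dK^{-T/3}.\tag{2}$$

A *position* is an element of $[N]\times\{0,1\}\times[K]$, and a *slot* is an element $\tau\in[T]$. Define
$$J(\mu)=\{(k,w_k(\mu),k'):k\in[N],\ k'\in[K]\},$$
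$$q_\tau(\mu)=(1,w_1(\mu),\kappa_\tau(\mu)),\qquad I_\tau(\mu)=J(\mu)\setminus\{q_\tau(\mu)\}.$$
Then $|I_\tau(\mu)|=M$, and for $\mu\ne\mu'$,
$$|I_\tau(\mu)\cap I_\tau(\mu')|\le\tfrac23NK\le\tfrac34(M-1).\tag{3}$$

**Columns.** There is one column for each tuple $(\mu,h,\mathcal C_1,\dots,\mathcal C_T)$, where $h\in[H]^L$ and each $\mathcal C_\tau$ is a multiset of $M$ elements of $[a]$. Let $L$ be the largest integer for which there are at most $n$ tuples, and pad to $n$ with isolated columns. We have $\binom{a+M-1}{M}^T\le2Q$ and $H^L\le2B^L$. Therefore
$$n\le4dHQB^L,\qquad b^L=n^{1000/1001-o(1)}.\tag{4}$$

**Rows.** Row $i$ draws the following data, uniformly and independently:

- a *pointer* $\pi_i(\tau,u)\in[a]$ for every slot $\tau$ and position $u$;
- an intercept $g^0_{i,l}\in[B]$ and a slope vector $g^1_{i,l}\in[b]^N$ for every $l\in[L]$.

Its edge $e=(i,\mu)$ goes to the column with index $\mu$ and
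$$h_l=g^0_{i,l}+\langle g^1_{i,l},w(\mu)\rangle,\qquad\mathcal C_\tau=\{\pi_i(\tau,u):u\in I_\tau(\mu)\}.\tag{5}$$
The *mark* of $e$ in slot $\tau$ is the omitted pointer, $\lambda_\tau(e)=\pi_i(\tau,q_\tau(\mu))$.

**The code.** Draw uniform signs $\alpha_i,\alpha'_j$ and a uniform table $\Theta\in\{0,1\}^{T\times a}$. For an edge $e$ joining row $i$ to column $j$, put
$$\chi_e=\alpha_i\alpha'_j(-1)^{\sum_\tau\Theta(\tau,\lambda_\tau(e))}.\tag{6}$$
A *relation* is a nonempty edge set $G$ in which every row, every column and every pair (slot, mark) occurs an even number of times. For nonempty $G$, the expectation $\mathbb E\prod_{e\in G}\chi_e$ equals $1$ if $G$ is a relation and $0$ otherwise.

The next lemma shows that short relations are scarce.

**Lemma 4.3.** *Let $0<\beta\le1$ and $d\beta^2\le K^{T/12}$. There is a realization of the graph which, after the edges of at most $n/2$ rows are deleted, satisfies*
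$$\sum_{\text{relations }G,\ |G|\le t}\beta^{2|G|}\le n^{-1/300}.\tag{7}$$

*Proof.* By (4) and the independence of the vectors $(1,w(\mu))$, Lemma 4.2 applies with $\theta=b^{-L}$. So (P) holds with probability $1-o(1)$, and it is enough to count relations compatible with (P).

*Step 1: describing a relation.* In each column touched by $G$, connect the incident rows of $G$ by a path of *links*. A link $(i,i',\mu)$ asserts that rows $i$ and $i'$ choose the same column at index $\mu$. The links determine $G$.

All degrees in $G$ are at least two. Thus a component with $s$ rows has at least $2s$ edges, contains a cycle, and has $s-1+\gamma$ links for some $\gamma\ge1$. Choose a rooted spanning tree of its links.

Call a row *plain* if it meets exactly two links, the tree link to its parent and a tree link to a child. These two links have different indices, because the row has at least two edges in $G$. Every row meets at least two links, so at most $2\gamma-2$ rows meet three or more. Adding the root and the endpoints of the $\gamma$ non-tree links, at most $4\gamma$ rows of the component are not plain.

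*Step 2: matching the coordinates $h_l$.* For fixed $l$, each link imposes a linear equation on the intercepts and slopes. These equations are independent. Indeed, a dependence would give coefficients on the edges, not all zero, that sum to zero in every column and annihilate the vectors $(1,w(\mu))$ in every row. Each row in its support would then have at least five edges leading to columns shared within the support, contrary to (P).

In the coefficient matrix of a component, the $s-1$ non-root intercepts give independent columns. Complete them to a basis using $\gamma$ more variables, and condition on all the others. At most one solution remains. So the equations for all $l$ hold with probability at most
$$B^{-L(s-1)}b^{-L\gamma}.\tag{8}$$
These events are independent across components, and independent of the pointers.

*Step 3: matching the pointers.* We impose equality of multisets only on tree links. For a tree link of index $\mu$ and a slot $\tau$, equality means that some permutation of $I_\tau(\mu)$ matches the parent's pointers to the child's. For fixed permutations, these identifications form a forest, so they hold with probability $a^{-MT}$ per link.

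Summing over the permutations, the probability that all tree links match and all marks occur evenly is at most
$$Q^{-(\text{number of tree links})}\,p_*.\tag{9}$$
Here $p_*$ is the probability that all marks occur evenly in an auxiliary experiment. In that experiment the permutations are independent and uniform, and each class of identified positions receives an independent uniform value in $[a]$.

*Step 4: bounding $p_*$.* Consider a plain row whose parent link has index $\mu$ and whose child link has index $\mu'$. In each slot with $\kappa_\tau(\mu)\ne\kappa_\tau(\mu')$, place a token at $q_\tau(\mu)$. This position is not identified with any position of the parent, so different tokens lie in different classes.

Move each token down the tree along the identifications, until one of three things happens.

- It *escapes* if it enters a row that is not plain.
- It is *absorbed* if it stops in a plain row at the position $q_\tau$ belonging to that row's child link.
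- It is *lost* if it stops at any other position of a plain row.

Let $\Gamma$ be the sum of $\gamma$ over the components. A row receives at most $MT$ tokens, so at most $4MT\Gamma$ tokens escape.

Fix $A$ tokens, and prescribe for each a number $k\ge1$ of moves before absorption. Expose the permutations from the roots downward. At a given link and slot, at most one of these tokens can be absorbed, and it must hit one specified position. The others must land in an intersection of the form (3). Sampling without replacement bounds the probability by a factor $1/M$ for the absorbed token and $3/4$ for each continuing token. Hence all $A$ tokens are absorbed with probability at most
$$\Big(\sum_{k\ge1}(3/4)^{k-1}/M\Big)^A=(4/M)^A.$$

Now fix the permutations, and suppose $A'$ tokens are lost. The class of a lost token carries exactly one mark of $G$. For the marks to occur evenly, its value must equal that of another class carrying a mark in the same slot. Each slot has at most $t$ classes carrying marks. Expose the values of the lost classes last. At least half of them must repeat the value of an earlier such class, which has probability at most
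$$2^{A'}(t/a)^{A'/2}=(2/M)^{A'}.$$

If there are $V$ tokens, summing over the at most $3^V$ assignments of outcomes gives
$$p_*\le(12/M)^V\,M^{4MT\Gamma}.\tag{10}$$
This bound is a product over the components.

*Step 5: deleting short cycles.* A cycle through $s$ rows has independent link equations and $\gamma=1$. By (4), (8) and (9) without the condition on marks, the expected number of such cycles is at most
$$(nd)^s(QB^L)^{-(s-1)}b^{-L}\le\frac{nd}{b^L}(4d^2H)^{s-1}\le n^{1/1000}K^{11Ts}.$$
Put $s_0=\lfloor\ell/(22T\log K)\rfloor$. Delete the edges of every row lying on a cycle with at most $s_0$ rows. The expected number of these rows is at most $n^{0.51}$. Every component of a surviving relation has $s>s_0$.

*Step 6: summing.* To describe a component with parameters $s,\gamma$, there are at most $4^s$ rooted plane trees, $n^s$ choices of rows, and $(t^2d)^\gamma$ choices of non-tree links.

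Sum over the indices of the tree links from the leaves upward, including the token factors in (10). By (2), the child link of a plain row contributes at most $2dK^{-T/3}$. Any other tree link contributes at most $d$. The component also has weight at most $\beta^{4s}$ in (7). Its total contribution is therefore at most
$$4^sn^s(t^2d)^\gamma\,(QB^L)^{-(s-1)}b^{-L\gamma}\,M^{4MT\gamma}\,d^{s-1}(2K^{-T/3})^{s-4\gamma}\beta^{4s}\le n\rho^s\omega^\gamma,$$
where, by (4) and $T\ge T_0$,
$$\rho=32H(d\beta^2)^2K^{-T/3}\le K^{-T/8},\qquad\omega=\frac{t^2d\,M^{4MT}K^{2T}}{b^L}\le n^{-999/1000}.$$
Since $\rho^{s_0+1}\le n^{-1/176}$,
$$\sum_{s>s_0,\ \gamma\ge1}n\rho^s\omega^\gamma\le n^{-1/250}.$$
Summing over the number of components, the expected total weight of surviving relations compatible with (P) is at most $2n^{-1/250}$. By Markov's inequality, both (7) and the bound on deleted rows hold with probability $1-o(1)$. □

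Fix such a graph $\Omega$, so that $|\Omega|\ge nd/2$. The last lemma places each codeword inside a low-rank matrix.

**Lemma 4.4.** *Let $0<\varepsilon\le1$. For every codeword (6), there is a matrix $\mathbf X$ equal to $\varepsilon\chi_e$ on $\Omega$ and at most $-3\ell$ elsewhere, with*
$$\operatorname{rank}\mathbf X\le(C\log K)^T+5\ell^2,\qquad\max_{i,j}|X_{i,j}|\le2(\varepsilon K^{2T}+3\ell)\,\ell^{4010}.$$
*There is also a matrix $\mathbf X^0$ obeying the same bounds that vanishes on $\Omega$ and is at most $-3\ell$ elsewhere.*

*Proof.* We first construct a nonnegative integer matrix $\mathbf\Phi$ whose zero set is $\Omega$. Choose $\lceil2\log_2n\rceil$ functions $\psi:[T]\times[a]\to\{0,1\}$ whose sums $\sum_\tau\sum_{x\in\mathcal C_\tau}\psi(\tau,x)$ distinguish all tuples of multisets. They exist because a random function separates a given pair with probability at least $1/2$.

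Condition (5) now says that $L+\lceil2\log_2n\rceil$ integer differences vanish, one for each coordinate $h_l$ and one for each $\psi$. Each difference is a matrix of rank at most $2NKT+2$. Indeed, the row's value is affine in $w(\mu)$ or linear in the indicators of the sets $I_\tau(\mu)$, and the column's value does not depend on the row.

Let $\mathbf\Phi$ be the sum of the entrywise squares of these differences, plus the indicators of deleted rows and of padding columns. Padding columns are given arbitrary tuples. Since $(2NKT+2)^2\le\ell$, we have $\operatorname{rank}\mathbf\Phi\le5\ell^2$. Its entries are at most $\ell^{4010}$.

For a column $j=(\mu,h,\mathcal C_1,\dots,\mathcal C_T)$, define
$$c_j=\sum_\tau\sum_{x\in\mathcal C_\tau}\Theta(\tau,x),\qquad\sigma_{i,j}=\sum_\tau\sum_{u\in J(\mu)}\Theta(\tau,\pi_i(\tau,u))-c_j.$$
On an edge $e$, every term cancels except those of the marks, so
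$$\sigma_{i,j}=\sum_\tau\Theta(\tau,\lambda_\tau(e))\in\{0,\dots,T\}.$$
Let $P$ be the polynomial of degree $T$ with $P(k)=(-1)^k$ on this set.

For each $i$, the quantity $\sigma_{i,j}$ is affine in $(w(\mu),c_j)\in\mathbb R^{N+1}$. Expanding in monomials of these variables gives
$$\operatorname{rank}[P(\sigma_{i,j})]\le\binom{N+1+T}{T}\le(C\log K)^T.$$
Also $|\sigma_{i,j}|\le NKT$, so Lagrange's formula gives $|P(\sigma_{i,j})|\le(T+1)(2NKT)^T\le K^{2T}$. The required matrices are
$$\mathbf X^0=-(\varepsilon K^{2T}+3\ell)\mathbf\Phi,\qquad X_{i,j}=X^0_{i,j}+\varepsilon\alpha_i\alpha'_jP(\sigma_{i,j}).\qquad\square$$

### 4.2. Proofs of the Main Results

*Proof of Theorem 3.1.* Put $\varepsilon=K^{-2T}$, $\beta=\varphi(\varepsilon)$ and $d=\lfloor K^{T/12}/\beta^2\rfloor$. Then $d\le K^{5T}$ and $\beta=n^{-o(1)}$. Lemmata 4.3 and 4.4 give matrices $\mathbf X^0,\mathbf X$ in the stated class, with $m_e=\beta\chi_e$.

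The moment $\mathbb Em_em_S$ equals $\beta^{|S|+1}$ if $S\triangle\{e\}$ is empty or a relation, and vanishes otherwise. By (7),
$$\sum_{|S|\le t-1}(\mathbb Em_em_S)^2\le\beta^4+\sum_{\text{relations }G,\ |G|\le t}\beta^{2|G|}\le2\beta^2.$$
Lemma 4.1 with $\nu=\beta^2$ bounds the average error below by
$$\frac{d\beta^2}{256n}\ge\frac{K^{T/12}}{512n}\ge\frac{\ell^{T/50}}n.\qquad\square$$

Inequality (7) also shows that the degree-$t$ likelihood ratio between the two ideal laws has norm $1+o(1)$. This is the usual low-degree criterion for hardness of testing [20].

*Proof of Theorem 3.2.* Apply Lemma 4.3 with $\beta=1$ and $d=\lfloor K^{T/12}\rfloor$. The left side of (7) is then an integer, so there is no relation of size at most $t$. The generator matrix of the code (6) has $T+2$ ones per row, and any $t$ of its rows are independent. Assumption 2.1 therefore applies to it.

Use Lemma 4.4 with $\varepsilon=1$. For fixed $T$, both matrices lie in $\mathcal X(6\ell^2,\ell^T)$. Under $\mathbf X^0$, the bits on $\Omega$ are uniform. Under $\mathbf X$, they are a uniform codeword with independent flips of probability $F(-1)$.

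Given a string of either kind, write it on $\Omega$ and fill the remaining entries with $-1$. The result is within total variation distance $1/n$ of the corresponding law of $\mathbf Z$.

Suppose an efficient estimator had worst-case error below $\ell^{T/50}/n$ for infinitely many $n$. Along this sequence its expected total squared error is $o(|\Omega|)$. By Markov's inequality, the root mean square of its output on $\Omega$ tends in probability to $0$ for uniform strings, and to $\varphi(1)$ for noisy codewords. Thresholding gives a polynomial-size distinguisher with advantage $1-o(1)$, contradicting the assumption. □

*Proof of Theorem 3.3.* Let $T$ now be the largest integer with $3^T+26\le r$, and put $d=4^T$. Then $c\,r^{\log_34}\le d\le n^{0.064}$.

We use the folklore tensor-power sign representation of a Hadamard matrix. With $\mathbf J$ the all-ones $4\times4$ matrix, let $\mathbf U=(4\mathbf I-\mathbf J)^{\otimes T}$. This matrix has rank $3^T$, and its entries have magnitudes in $[1,3^T]$. Its sign pattern $(2\mathbf I-\mathbf J)^{\otimes T}$ has orthogonal columns.

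Put $b=\lfloor n/(4d^4)\rfloor$. The columns are the pairs $(\mu,h)\in[d]\times[4bd^3]$, padded to $n$. Row $i$ draws a cubic polynomial $g_i$ with coefficients uniform in $[b]$, and is joined to the columns $(\mu,g_i(\mu))$. Lemma 4.2 applies with $\theta=1/b$ and $t=\lceil n^{1/10}\rceil+1$, because $d^{12}t^2/n\to0$. Fix a graph $\Omega$ satisfying (P).

Let $\Phi_{i,j}=(g_i(\mu_j)-h_j)^2$, with $1$ added on padding columns. This matrix has rank at most $26$ and zero set $\Omega$. Draw independently uniform $x_i\in[d]$, uniform signs $\alpha_i,\alpha'_j$, and uniform bits $\zeta_i\in\{0,1\}$. Set
$$\mathbf X^0=-3\ell(3^T+1)\mathbf\Phi,\qquad X_{i,j}=X^0_{i,j}+3\ell\,\zeta_i\alpha_i\alpha'_jU_{x_i,\mu_j}.$$
Both matrices lie in $\mathcal X(r,n^3)$ and are at most $-3\ell$ outside $\Omega$. On $\Omega$ we have $m_e=\zeta_i\alpha_i\alpha'_j\operatorname{sign}U_{x_i,\mu_j}$, so $\nu=1/2$.

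Suppose that $|S|<t$, that $G=S\triangle\{e\}$ is nonempty, and that $\mathbb Em_em_S\ne0$. Averaging over the signs shows that all degrees in $G$ are even. Averaging over $x_i$ and using orthogonality excludes rows of degree two. Every row of $G$ thus shares at least four columns with other rows of $G$, which contradicts (P).

Only $S=\{e\}$ contributes to (1), and it contributes $1/4$. Lemma 4.1 gives average error at least $d/(256n)$. □

## 5. CONCLUSIONS

For estimating the bit probabilities of a low-rank model, 1-bit quantization costs at most a logarithm statistically. Its computational cost is superpolynomial in the rank, unconditionally for low-degree estimators and under Assumption 2.1 for all efficient ones. In our examples the large entries expose the factors to a spectral method. The quantizer erases the variation in those entries, and what remains is a decoding problem.

The results are asymptotic, and we have not optimized their very large constants. Three questions remain. The first is whether the stretched exponential dependence on $X_{\max}$ follows, for all efficient algorithms, from a standard hardness assumption; Theorem 3.2 gives only a polynomial dependence. The second is whether the gap can be polynomial in $n$ at polylogarithmic rank. The third is what the optimal efficient rate is, between our lower bounds and the upper bounds of [3–6].

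## 6. REFERENCES

[1] J. D. Haupt, N. D. Sidiropoulos, and G. B. Giannakis, "Sparse dictionary learning from 1-bit data," in *Proc. ICASSP*, 2014.

[2] A. Soni, S. Jain, J. Haupt, and S. Gonella, "Noisy matrix completion under sparse factor models," *IEEE Trans. Information Theory*, 2016.

[3] M. A. Davenport, Y. Plan, E. van den Berg, and M. Wootters, "1-bit matrix completion," *Information and Inference*, 2014.

[4] T. T. Cai and W.-X. Zhou, "A max-norm constrained minimization approach to 1-bit matrix completion," *J. Machine Learning Research*, 2013.

[5] O. Klopp, J. Lafond, E. Moulines, and J. Salmon, "Adaptive multinomial matrix completion," *Electronic J. Statistics*, 2015.

[6] Y. Chen and M. J. Wainwright, "Fast low-rank estimation by projected gradient descent: General statistical and algorithmic guarantees," arXiv:1509.03025, 2015.

[7] M. Alekhnovich, "More on average case vs approximation complexity," in *Proc. FOCS*, 2003.

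[8] B. Applebaum, I. Damgård, Y. Ishai, M. Nielsen, and L. Zichron, "Secure arithmetic computation with constant computational overhead," in *Proc. CRYPTO*, 2017.

[9] A. V. Sambasivan and J. D. Haupt, "Minimax lower bounds for noisy matrix completion under sparse factor models," *IEEE Trans. Information Theory*, 2018.

[10] T. Schramm and A. S. Wein, "Computational barriers to estimation from low-degree polynomials," *Annals of Statistics*, 2022.

[11] Y. Luo and C. Gao, "Computational lower bounds for graphon estimation via low-degree polynomials," *Annals of Statistics*, 2024.

[12] T. Lesieur, F. Krzakala, and L. Zdeborová, "MMSE of probabilistic low-rank matrix estimation: Universality with respect to the output channel," in *Proc. Allerton Conference*, 2015.

[13] D. De and D. Kunisky, "Computational and statistical lower bounds for low-rank estimation under general inhomogeneous noise," arXiv:2510.08541, 2025.

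[14] S. Chanpuriya, C. Musco, K. Sotiropoulos, and C. Tsourakakis, "Node embeddings and exact low-rank representations of complex networks," in *Proc. NeurIPS*, 2020.

[15] J. Alman and R. Williams, "Probabilistic rank and matrix rigidity," in *Proc. STOC*, 2017.

[16] M. Göös, N. Harms, V. Imbach, and D. Sokolov, "Sign-rank of $k$-Hamming distance is constant," 2025.

[17] P. K. Kothari, R. Mori, R. O'Donnell, and D. Witmer, "Sum of squares lower bounds for refuting any CSP," in *Proc. STOC*, 2017.

[18] E. J. Candès and Y. Plan, "Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements," *IEEE Trans. Information Theory*, 2011.

[19] J. Q. Li and A. R. Barron, "Mixture density estimation," in *Advances in Neural Information Processing Systems*, 1999.

[20] D. Kunisky, A. S. Wein, and A. S. Bandeira, "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636, 2019.

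[21] R.-D. Buhai, J.-T. Hsieh, A. Jain, and P. K. Kothari, "The quasi-polynomial low-degree conjecture is false," 2025.
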